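# How slowly can the conditional score blow up? Exact data in finite and infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional score-based diffusion models sample Bayesian posteriors on function spaces. Baldassari et al. found that observing finitely many modes of a Gaussian unknown without noise makes the expected square norm of the conditional score diverge like $1/t$. We ask how much of this singularity is forced by the exactness of the data alone. For Gaussian priors and their bounded Lipschitz reweightings, every nonconstant exact observation causes blow-up, and Lipschitz observations always give the rate $1/t$. Below Lipschitz regularity the answer depends on the dimension. For $\alpha$-Hölder forward maps, the slowest rate is $t^{-(1+\alpha)/2}$ in every finite dimension. In infinite dimensions, under a mild spectral condition, the exponent drops to $2\alpha/(1+\alpha)$, and an integral test decides exactly which regularly varying rates occur. For continuous forward maps the blow-up can be arbitrarily slow. We also prove a gap theorem, with the same critical exponent, for every square-integrable prior whose unconditional score is bounded.

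## 1 Introduction

A Bayesian inverse problem asks for the law of an unknown $X_0$ given data $Y$. When the unknown is a function, the problem is naturally posed in a Hilbert space $H$ [2]. Score-based diffusion models [3] sample this law by adding noise to $X_0$ and reversing the noising process. The reverse drift is given by the conditional score $S(t,x,y)$, which Baldassari, Siahkoohi, Garnier, Sølna and de Hoop [1] introduced in infinite dimensions.

Their analysis turns on the size of this score at small times. For a Gaussian prior observed through finitely many modes, its expected square norm stays bounded if the measurements are noisy, and grows like $1/t$ if they are exact. They interpret the rate $1/t$ as the cost of steering the process onto the data, and their general results assume a uniform bound.

This raises a question. *Suppose that $Y=G(X_0)$ is observed exactly. How small can the conditional score be?* We measure its size by

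$$J(t)=\mathbb E\|S(t,X_t,Y)\|_H^2 ,$$

the square norm of the function that amortized training has to learn. For the Gaussian priors of Section 4, the slowest possible growth of $J$ over nonconstant $G$ is as follows.

| Forward map | $\dim H<\infty$ | $\dim H=\infty$ |
|---|---|---|
| Lipschitz | $t^{-1}$ | $t^{-1}$ |
| $\alpha$-Hölder, $0<\alpha<1$ | $t^{-(1+\alpha)/2}$ | $t^{-2\alpha/(1+\alpha)}\log^\gamma(1/t)$ occurs if and only if $\gamma>\frac{\alpha}{1+\alpha}$ |
| Borel | $t^{-1/2}$ | unbounded, but arbitrarily slow |

The critical exponent is the arithmetic mean of $\alpha$ and $1$ in every finite dimension, and their harmonic mean in infinite dimensions. The reason is that an exact measurement can use high modes of the unknown as its own measurement noise. As $t\to0$ these modes are resolved one after another, and only an infinite-dimensional space never runs out of them.

**Related works.** The framework is that of Pidstrigach et al. [4], and the closest result is the Gaussian computation in [1, Section 4]. Later work on function spaces represents the conditional score of a noisy linear problem through an unconditional score [5], or obtains it by an $h$-transform [6].

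In finite dimensions, the $1/t$ singularity is well understood for data on submanifolds [7], and its coefficient is related to the MMSE and information dimensions [8, 9]. Meng [10] relates the gap between conditional and unconditional scores to mutual information and studies its decay at high noise. To our knowledge, the minimal blow-up over a class of forward maps has not been considered before, nor has its dependence on the dimension.

Several of our tools are classical. The finite-dimensional lower bound adapts Ledoux's semigroup approach to isoperimetry [11]. Lemma 3 is a form of the bound on transport speed by Fisher information [12]. Measuring smoothness through Gaussian semigroups is standard [13, 14]. We combine it with uniform convexity [15] and with two arguments from Pisier's work [16, 17]. Our examples modify Takagi's function [18], and their analysis uses an inequality of Bobkov, Chistyakov and Götze [19].

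**Main contributions.**

- We characterize, by an integral test, the blow-up rates of Hölder forward maps in infinite dimensions (Theorem 1).
- We show that the uniform bound assumed in [1] fails for almost every value of any nonconstant exact observation, and that the blow-up can be arbitrarily slow (Theorem 2).
- We determine the strictly larger minimal rate in finite dimensions (Theorem 3).
- We extend these results to non-Gaussian priors with a density, and prove a gap theorem that needs no Gaussian reference measure (Section 5).

## 2 Background

Let $H$ be a separable Hilbert space and $C$ a trace class covariance operator. Write $Cv_j=\lambda_jv_j$, where $(v_j)$ is an orthonormal basis and $\lambda_1\ge\lambda_2\ge\dots>0$. Put $x^{(j)}=\langle x,v_j\rangle$. The forward process is

$$dX_t=-\tfrac12X_t\,dt+\sqrt C\,dW_t,\qquad \mathbb E\|X_0\|^2<\infty,$$

with $W$ independent of $X_0$. The data are $Y=G(X_0)$, where $G$ is a Borel map into a complete separable metric space. Function-valued data are therefore allowed. We call $G$ *nonconstant* if $Y$ is not almost surely constant. Hölder continuity is global and refers to the norm of $H$.

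The conditional score of [1] is

$$S(t,x,y)=-(1-e^{-t})^{-1}\big(x-e^{-t/2}\,\mathbb E[X_0\mid X_t=x,\,Y=y]\big).$$

Dropping $Y$ gives the unconditional score $S(t,x)$.

**Definition 1.** The *energy* of the conditional score is $J(t,y)=\mathbb E[\|S(t,X_t,y)\|^2\mid Y=y]$. Its average is $J(t)=\mathbb E J(t,Y)$.

Assumption 1 of [1] says that $\sup_{t\le T}J(t,y)<\infty$ for every $y$. As noted there, Jensen's inequality always gives $J(t)\le \operatorname{Tr}C/(1-e^{-t})$.

We write $\|\cdot\|_p$ for $L^p$ norms. The symbols $\lesssim$ and $\asymp$ hide constants independent of $t$, and refer to small $t$ unless stated otherwise.

**Definition 2.** A *rate* is a positive continuous function $h$, defined for small $t>0$, such that $h(ct)/h(t)\to c^{-\beta}$ as $t\to0$ for all $c>0$ and some index $\beta\in(0,1)$.

The convergence is automatically locally uniform in $c$. Karamata's theorem [21] gives $\int_0^tu^ah(u)^b\,du\asymp t^{1+a}h(t)^b$ whenever $a-b\beta>-1$.

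## 3 The energy of the conditional score

It is useful to allow other forward drifts. A *damping* is a bounded operator with $Kv_j=\omega_jv_j$ and $\omega_j>0$. At time $t$, the solution of $dX_t=-\frac12KX_t\,dt+\sqrt C\,dW_t$ has the form

$$X_t=R_tX_0+\Theta_t\xi,\qquad R_t=e^{-tK/2},\qquad \Theta_t^2=K^{-1}(I-e^{-tK}),\tag{1}$$

where $\xi\sim\mathcal N(0,C)$ is independent of $X_0$. Define

$$S_t^Y=-\Theta_t^{-1}\mathbb E[\xi\mid X_t,Y],\qquad S_t=\mathbb E[S_t^Y\mid X_t],\qquad \Gamma_t=S^Y_t-S_t .$$

For $K=I$, the first two are the scores of Section 2. For a Borel set $B$ of data values, put $J_B^K(t)=\mathbb E[1_B(Y)\|S^Y_t\|^2]$. We omit $B$ when it is the whole space, and $K$ when it is understood.

**Lemma 1.** *As $t$ decreases, $R_tS_t^Y$ is a martingale for the filtration $\sigma(Y,X_u:u\ge t)$. For any two dampings, $J_B^K(2t)\lesssim J_B^{K'}(t)$.*

*Proof.* This follows from Gaussian regression; see Appendix A. ∎

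Blow-up rates therefore do not depend on the damping. In the next two lemmas, $g=\chi\circ G$ is a bounded real function of the data.

**Lemma 2.** *If $2\le q<\infty$ and $1/p=1/2+1/q$, then*

$$\big\|\mathbb E[g(X_0)\Gamma_t\mid X_t]\big\|_p\le\sqrt{J(t)}\;\|g(X_t)-g(X_0)\|_q .$$

*Proof.* Since $\mathbb E[\Gamma_t\mid X_t]=0$, we may replace $g(X_0)$ by $g(X_0)-g(X_t)$ on the left. Apply Hölder's inequality and $\|\Gamma_t\|_2^2\le J(t)$. ∎

This inequality is of Cramér–Rao type. It says that data which can be predicted accurately from $X_t$ require a large score. The next lemma says that a small score makes the data easy to predict. Put $L(t)=\int_0^t\sqrt{J(u)}\,du$.

**Lemma 3.** *If $g$ is $\alpha$-Hölder with $0<\alpha\le1$, then $\|g(X_t)-g(X_0)\|_{2/\alpha}\lesssim L(t)^\alpha$.*

*Proof.* We differentiate a regularized distance from $X_t$ to the level set of $g$ through $X_0$; see Appendix A. ∎

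## 4 Sharp blow-up rates for a Gaussian prior measure

In this section $X_0\sim\mu=\mathcal N(0,C_\mu)$, where

$$C_\mu v_j=\mu_jv_j,\qquad \sup_j\lambda_j/\mu_j<\infty .$$

These conditions also appear in [1, Proposition 3]. They make the unconditional energy bounded.

**Theorem 1.** *Let $\dim H=\infty$ and $\inf_j\lambda_{j+1}/\lambda_j>0$. Let $0<\alpha<1$, and let $h$ be a rate. The following are equivalent.*

*(a) Some nonconstant $\alpha$-Hölder forward map satisfies $J\lesssim h$.*

*(b) Some bounded $\alpha$-Hölder map $G:H\to\mathbb R$, for which $Y$ has a density, satisfies $J\asymp h$.*

*(c)* $\displaystyle\int_0\frac{dt}{t^{3}\,h(t)^{1+1/\alpha}}<\infty$.

*The implication (a) ⇒ (c) needs no condition on $\lambda_{j+1}/\lambda_j$.*

*Proof.* Clearly (b) implies (a). For (c) ⇒ (b) we use Lemma 4 below. For (a) ⇒ (c), we show that each dyadic time scale adds a definite amount to the gradient of a smoothed forward map. See Appendices B.3 and B.4. ∎

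The spectral condition holds for polynomially and for exponentially decaying eigenvalues. Taking $h(t)=t^{-2\alpha/(1+\alpha)}\log^\gamma(1/t)$ gives the threshold in the table.

The maps in (b) are Takagi series in which each term depends on a different mode:

$$G(x)=\sum_k\varepsilon_k\,\varphi\big(x^{(j_k)}/r_k\big),\qquad \varphi(z)=\operatorname{dist}(z,\mathbb Z).\tag{2}$$

**Lemma 4.** *Let $K=CC_\mu^{-1}$. Let $(\varepsilon_k)$ be positive, decreasing and summable, let $t_k\downarrow0$, and let the $j_k$ be distinct. Suppose $0<r_k\le\sqrt{\lambda_{j_k}t_k}$. For large $n$ and $t\in[t_{n+1},t_n]$, the map (2) satisfies*

$$J(t)\lesssim1+\frac1{\varepsilon_{n+3}^2}\sum_{k\le n}\Big(\frac{\lambda_{j_k}\varepsilon_k}{r_k}\Big)^2+\frac1t\sum_{k>n}\lambda_{j_k}.$$

*Proof.* Given $X_t$, the terms $n+1$, $n+2$ and $n+3$ act as independent measurement noise for the first $n$ terms. See Appendix B.2. ∎

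The exponent can be guessed from this picture. A term of wavelength $r$ may have amplitude $\varepsilon=r^\alpha$. On a mode with eigenvalue $\lambda$, it acts as noise until $t\approx r^2/\lambda$. It lowers the energy of the earlier modes to $\varepsilon^{-2}$, and costs $\lambda/t$ on its own mode. Balancing the two gives $\varepsilon^{-2}=t^{-2\alpha/(1+\alpha)}$.

We next treat the two ends of the regularity scale.

**Theorem 2.**

*(i) For every nonconstant Borel map $G$, we have $J(t,y)\to\infty$ as $t\to0$ for almost every $y$.*

*(ii) Let $\dim H=\infty$, and let $h$ be any function with $h(t)\to\infty$ as $t\to0$. There is a bounded, uniformly continuous $G:H\to\mathbb R$ such that $Y$ has a density and $J\lesssim h$.*

*(iii) For every nonconstant Lipschitz map $G$, we have $J(t)\asymp1/t$.*

*Proof.* See Appendix B.5. ∎

By Jensen's inequality, replacing $Y$ by a function of $Y$ can only lower $J$. So binary class labels can also have arbitrarily slow blow-up. This is impossible in finite dimensions.

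**Theorem 3.** *Let $\dim H<\infty$, let $0\le\alpha<1$, and let $h$ be a rate. A nonconstant $\alpha$-Hölder map with $J\lesssim h$ exists if and only if $h(t)\gtrsim t^{-(1+\alpha)/2}$. Here "$0$-Hölder" means Borel.*

*Proof.* The extremal maps are Cantor staircases in one coordinate; see Appendix B.6. ∎

**Remark 1.** In finite dimensions, $\int_0J\,dt=\infty$ whenever $Y$ has no atoms. Indeed, by de Bruijn's identity this integral controls the growth of the mutual information $I(Y;X_t)$ (see [10]), which tends to infinity. In Theorem 1(b), by contrast, $Y$ has a density and $\int_0J\,dt<\infty$. The time-averaged score matching loss is then finite for every square-integrable network, although almost every posterior is singular with respect to the prior.

## 5 Blow-up for a general class of prior measures

We first consider priors with a density, as in [1].

**Proposition 1.** *Theorems 1–3 hold for every prior $\mu_0\propto e^{-\Phi}\mu$, with $\mu$ as in Section 4 and $\Phi$ bounded and Lipschitz.*

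*Proof.* The quantities $1+J_B(t)$ for the two priors are comparable; see Appendix C. ∎

For a general prior, exact data need not cause blow-up. For example, the prior may consist of two separated smooth bumps, with $Y$ indicating which bump contains $X_0$. But if blow-up occurs at all, its exponent is at least the critical one.

**Theorem 4.** *Let the prior have a finite second moment, and suppose that $J_0:=\lim_{t\to0}\mathbb E\|S(t,X_t)\|^2$ is finite. Let $G$ be $\alpha$-Hölder with $0<\alpha\le1$. Then exactly one of the following holds.*

*(i) $J(t)\le e^tJ_0$ for all $t>0$.*

*(ii)* $\displaystyle\Big(\frac1t\int_0^t\sqrt{J(u)}\,du\Big)^2\gtrsim t^{-2\alpha/(1+\alpha)}$.

*If $\alpha=1$, then $J(t)\asymp1/t$ in case (ii).*

*Proof.* If (ii) fails, Lemmas 2 and 3 force the two score martingales to have the same limit. See Appendix C. ∎

Theorem 1 shows that the exponent in (ii) cannot be increased.

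## 6 Conclusions

For Gaussian and reweighted Gaussian priors, nonconstant exact data always make the conditional score blow up. The rate $1/t$ found in [1] holds for all Lipschitz forward maps. For rougher maps, function spaces allow strictly milder singularities than any finite-dimensional space, and Theorem 1 identifies them.

These rates concern the norm of $H$, averaged over the data. They make no claim about the solvability of the reverse SDE. The extremal maps are built for the purpose and do not come from physical models. We have not determined the optimal rates when $\inf_j\lambda_{j+1}/\lambda_j=0$, nor whether the logarithmic threshold persists for all the priors of Theorem 4.

## A Proofs of Section 3

### A.1 Proof of Lemma 1

Let $N$ and $N'$ be independent centered Gaussian vectors, independent of $X_0$, with diagonal covariances $\Sigma\ge cC$ and $\Sigma'$. Put

$$M(\Sigma)=-C\Sigma^{-1}\mathbb E[N\mid X_0+N,Y].$$

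Adding $N'$ to the conditioning does not change $M(\Sigma)$. Regression in each mode gives

$$\mathbb E[C\Sigma^{-1}N\mid X_0,N+N']=C(\Sigma+\Sigma')^{-1}(N+N').$$

By the tower property,

$$M(\Sigma+\Sigma')=\mathbb E[M(\Sigma)\mid X_0+N+N',Y].\tag{3}$$

The Gaussian process $R_t^{-1}X_t-X_0$ has independent increments and covariance $\Sigma^K_t=CK^{-1}(e^{tK}-I)$. Moreover $R_tS_t^Y=M(\Sigma_t^K)$. Hence (3) gives the martingale property.

For small $t$ we have $\Sigma^{K}_{2t}\ge2tC\ge\Sigma^{K'}_t$, and the operators $R_t^{\pm1}$ are uniformly bounded. The comparison follows from (3) and Jensen's inequality. ∎

### A.2 A preliminary lemma

Write $[f]_\alpha$ for the Hölder seminorm.

**Lemma 5.** *Let $f\ge0$ be bounded with $[f]_\alpha\le1$. Its envelope $\delta(x)=\inf_z\{f(z)^{1/\alpha}+\|x-z\|\}$ is $1$-Lipschitz and satisfies $\delta^\alpha\le f\le2\delta^\alpha$.*

*Proof.* An infimum of $1$-Lipschitz functions is $1$-Lipschitz, and $z=x$ gives the first inequality. For the second, take the infimum over $z$ in

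$$f(x)\le f(z)+\|x-z\|^\alpha\le2\big(f(z)^{1/\alpha}+\|x-z\|\big)^\alpha.\qquad∎$$

### A.3 Proof of Lemma 3

Assume $[g]_\alpha\le1$. Only the law of $(X_0,X_t)$ matters, so we may use the same $\xi$ for all $t$ in (1). Then

$$\dot X_t=-\tfrac12KX_t+\tfrac12\Theta_t^{-1}\xi,\qquad \mathbb E[\dot X_t\mid X_t,Y]=-\tfrac12(KX_t+S_t^Y).$$

Let $\delta(\cdot,a)$ be the envelope of $|g-a|$, and put $m(t)=\mathbb E\,\delta(X_t,g(X_0))^2$. We have $m(0)=0$. Since $\|\dot X_t\|_2\lesssim t^{-1/2}$, the function $m$ is absolutely continuous.

A Lipschitz function on $H$ is Gâteaux differentiable almost everywhere for every nondegenerate Gaussian measure [20], and the chain rule holds at such points. Given $X_0$, the law of $X_t$ is nondegenerate Gaussian. Both $\delta$ and $\nabla_x\delta$, evaluated at $(X_t,g(X_0))$, are functions of $(X_t,Y)$. Hence for almost every $t$,

$$m'(t)=-\mathbb E\langle\delta\,\nabla_x\delta,\;KX_t+S_t^Y\rangle\le\sqrt{m(t)}\,\|KX_t+S^Y_t\|_2 .$$

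Since $\mathbb E\langle S_t^Y,X_t\rangle=-\operatorname{Tr}C$, we have $J\gtrsim1$. So the last norm is $\lesssim\sqrt{J(t)}$, and integration gives $\sqrt{m(t)}\lesssim L(t)$. Finally, Lemma 5 gives $\|g(X_t)-g(X_0)\|_{2/\alpha}\le2m(t)^{\alpha/2}$. ∎

## B Proofs of Section 4

### B.1 The stationary process

By Lemma 1, it suffices to prove the statements about $J$ for the damping $K=CC_\mu^{-1}$. The process $X$ is then stationary and reversible, and $S_t=-KX_t$. In particular,

$$J(t)=\mathbb E\|KX_0\|^2+\|\Gamma_t\|_2^2 .$$

Given $X_t$, the coordinates $X_0^{(j)}$ are independent with laws $\mathcal N(m_j,s_j^2)$, where

$$m_j=e^{-t\omega_j/2}X_t^{(j)},\qquad s_j^2=\mu_j(1-e^{-t\omega_j}).$$

For $t\le1/\|K\|$ we have $\lambda_jt/2\le s_j^2\le\lambda_jt$. The definition of $\Gamma_t$ gives

$$\Gamma_t^{(j)}=\lambda_je^{-t\omega_j/2}\,\mathbb E\big[(X_0^{(j)}-m_j)/s_j^2\;\big|\;X_t,Y\big].\tag{4}$$

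Let $P_t$ be the transition semigroup. It is self-adjoint on $L^2(\mu)$ and diagonal in the Hermite basis, and it fixes only the constants. It contracts $L^p$ norms and Hölder seminorms.

Put $D=C\nabla$. Differentiating the Gaussian kernel gives $DP_tf=R_tP_tDf$. For bounded $f$, and for bounded $g=\chi\circ G$, it also gives

$$DP_tg(X_t)=\mathbb E[g(X_0)\Gamma_t\mid X_t],\qquad \|C^{1/2}\nabla P_tf\|^2\le t^{-1}P_t(f^2).\tag{5}$$

The inequality follows from Bessel's inequality and $\omega_j/(e^{t\omega_j}-1)\le1/t$.

If $g$ is nonconstant, then $\|DP_tg\|_p$ is therefore finite, positive and nonincreasing in $t$. Lemma 2 with $p=1$ yields

$$J(t)\,\|g(X_t)-g(X_0)\|_2^2\gtrsim1.\tag{6}$$

We will also use $\mathbb E|X_t^{(j)}-X_0^{(j)}|^2\le\lambda_jt$.

### B.2 Proof of Lemma 4

Work conditionally on $X_t$ and use (4). Modes absent from (2) contribute nothing to $\|\Gamma_t\|_2^2$. By Jensen's inequality, a mode $j=j_k$ with $k>n$ contributes at most $\lambda_j^2/s_j^2\le2\lambda_j/t$.

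Let $N$ be the sum of the terms $k=n+1,n+2,n+3$ of $G(X_0)$. Each has the form $\varepsilon_k\varphi(U_k)$, where the $U_k$ are independent Gaussians of variance at least $1/2$.

The density of $U_k$ has total variation at most $2$. Its periodization therefore has variation at most $2$ over a period, and is bounded by $3$. Folding onto $[0,1/2]$ shows that the density of $\varepsilon_k\varphi(U_k)$ has total variation $O(1/\varepsilon_k)$.

We now use [19, Proposition 4.1]: if three independent variables have densities of total variation $V_1,V_2,V_3$, their sum has Fisher information at most $\frac12(V_1V_2+V_1V_3+V_2V_3)$. Hence $N$ has an absolutely continuous density whose logarithmic derivative $\varrho$ satisfies

$$\mathbb E\varrho(N)^2\lesssim\varepsilon_{n+3}^{-2}.$$

Let $j=j_k$ with $k\le n$, and put $b=(\varepsilon_k/r_k)\,\varphi'(X_0^{(j)}/r_k)$. The pair $(b,Y-N)$ is independent of $N$. For $\psi\in C_c^\infty(\mathbb R)$, integrate by parts first in $X_0^{(j)}$ and then in $N$:

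$$\mathbb E\big[\psi(Y)(X_0^{(j)}-m_j)/s_j^2\big]=\mathbb E[\psi'(Y)\,b]=-\mathbb E[\psi(Y)\,b\,\varrho(N)].$$

So the conditional expectation in (4) equals $-\mathbb E[b\varrho(N)\mid X_t,Y]$. This mode therefore contributes at most $(\lambda_j\varepsilon_k/r_k)^2\,\mathbb E\varrho(N)^2$. Summing over the modes proves the lemma. ∎

### B.3 Proof of Theorem 1: (c) implies (b)

Here and in B.4, put

$$\kappa=\frac{\alpha}{1+\alpha}<\frac12,\qquad w(t)=t^{-2}h(t)^{-1/\kappa}.$$

Condition (c) reads $\int_0w(t)\,dt/t<\infty$. Equivalently, $w$ is summable along any geometric sequence tending to zero. This forces the index of $h$ to satisfy $\beta\ge2\kappa>\alpha$.

Let $\theta=\inf_j\lambda_{j+1}/\lambda_j$. Choose $A>1$ with $A^{1-\beta/\alpha}<\theta$, and set

$$t_k=A^{-k},\qquad\varepsilon_k=h(t_k)^{-1/2},\qquad r_k=\varepsilon_k^{1/\alpha},\qquad\ell_k=r_k^2/t_k=w(t_k)\,t_k\,h(t_k).$$

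Then $\varepsilon_{k+1}/\varepsilon_k\to A^{-\beta/2}$ and $\ell_{k+1}/\ell_k\to A^{1-\beta/\alpha}$. Start the sequences at a sufficiently large $k$. Then $\varepsilon_k$ and $r_k$ decrease geometrically, $\varepsilon_k/\sqrt{t_k}$ increases geometrically, $\ell_{k+1}<\theta\ell_k$, and $\ell_k\le\lambda_1$.

Let $j_k$ be the largest $j$ with $\lambda_j\ge\ell_k$. Then $\ell_k\le\lambda_{j_k}<\ell_k/\theta$, so the $j_k$ are distinct. Define $G$ by (2). It is bounded, and

$$|G(x)-G(x')|\le\sum_kr_k^\alpha\min\big(1,\|x-x'\|/r_k\big)\lesssim\|x-x'\|^\alpha .$$

The variable $Y$ has a density, because it is a sum of independent terms with densities.

We have $(\lambda_{j_k}\varepsilon_k/r_k)^2\asymp w(t_k)$, which is summable. Also $\sum_{k>n}\lambda_{j_k}\lesssim\ell_n\lesssim t_nh(t_n)$. Lemma 4 gives $J\lesssim h$.

For the lower bound, let $t\in[t_{n+1},t_n]$. Then

$$\|G(X_t)-G(X_0)\|_2\lesssim\sum_k\varepsilon_k\min\big(1,\sqrt{t/t_k}\big)\lesssim\varepsilon_n .$$

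By (6), $J(t)\gtrsim\varepsilon_n^{-2}\asymp h(t)$. ∎

### B.4 Proof of Theorem 1: (a) implies (c)

If $\beta>2\kappa$, then (c) holds. If $\beta<2\kappa$, then (a) also holds for the rate $t^{-2\kappa}$, which violates (c). So it suffices to treat $\beta=2\kappa$. In that case $w(t/2)/w(t)\to1$.

Let $g$ be a small multiple of $\min\{1,\operatorname{dist}(G(\cdot),G(0))\}$, so that $g$ is nonconstant and $[g]_\alpha\le1/4$. Put

$$p=\frac2{1+\alpha},\qquad q=\frac2\alpha,\qquad Q(t)=\|DP_tg\|_p^2,$$

$$\phi_t=P_tg-P_{2t}g,\qquad f_t=(I-P_t)\phi_t .$$

The estimates in Steps 1–3 hold for all $t>0$.

**Step 1: the gradient at one scale.** We claim that

$$\|D\phi_t\|_p^2\lesssim Q(t)-Q(2t).\tag{7}$$

For $1<p\le2$, the uniform convexity inequality of [15] states that

$$\|a\|_p^2+(p-1)\|b\|_p^2\le\tfrac12\big(\|a+b\|_p^2+\|a-b\|_p^2\big).$$

It also holds for $H$-valued functions, because $H$ embeds isometrically into $L^p$ through Gaussian variables. Taking $a=(x+z)/2$ and $b=(x-z)/2$ gives

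$$\|z\|_p\le\Big\|\frac{x+z}2\Big\|_p\quad\Longrightarrow\quad\|x-z\|_p^2\le\frac2{p-1}\big(\|x\|_p^2-\|z\|_p^2\big).\tag{8}$$

Let $F=DP_tg$. Then $D\phi_t=F-R_tP_tF$ and $Q(2t)=\|R_tP_tF\|_p^2$. We apply (8) to two pairs.

- Take $x=F$ and $z=R_tF$. The hypothesis holds because $0\le R_t\le I$.
- Take $x=F(X_0)$ and $z=\mathbb E[x\mid X_{t/2}]=P_{t/2}F(X_{t/2})$. The hypothesis holds by Jensen's inequality, as in [16]. Conditioning on $X_0$ gives $\|F-P_tF\|_p\le\|x-z\|_p$.

In both cases $\|x\|_p^2=Q(t)$ and $\|z\|_p^2\ge Q(2t)$. Since $\|D\phi_t\|_p\le\|F-P_tF\|_p+\|F-R_tF\|_p$, we obtain (7).

**Step 2: interpolation with the Hölder bound.** We claim that

$$\|f_t\|_q\le4\big(t\,\|D\phi_t\|_p\big)^\kappa.\tag{9}$$

Note that $[f_t]_\alpha\le1$. Let $\delta$ be the envelope of $(f_t)_+$ from Lemma 5, and put $\psi=\delta^{2-\alpha}$. Then $\psi$ is bounded and Lipschitz, $\|\nabla\psi\|\le2\delta^{1-\alpha}$, and $\psi f_t\ge\delta^2$.

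Gaussian integration by parts and Hölder's inequality give

$$\|\delta\|_2^2\le\int\psi\,(I-P_t)\phi_t\,d\mu=\frac12\int_0^t\!\!\int\langle\nabla\psi,DP_u\phi_t\rangle\,d\mu\,du\le t\,\|\delta\|_2^{1-\alpha}\|D\phi_t\|_p .$$

Here we used that the exponent conjugate to $p$ is $2/(1-\alpha)$. It follows that

$$\|(f_t)_+\|_q\le2\|\delta\|_2^\alpha\le2\big(t\|D\phi_t\|_p\big)^\kappa .$$

The negative part is treated in the same way.

**Step 3: summing the scales.** We claim that

$$\|g(X_t)-g(X_0)\|_q\lesssim\int_0^\infty\min\big(1,\sqrt{t/u}\big)\,\|f_u\|_q\,\frac{du}u.\tag{10}$$

We have $P_uf_u=P_{2u}(I-P_u)^2g$. By the spectral theorem,

$$g-\mu(g)=c\int_0^\infty P_uf_u\,\frac{du}{u}$$

as an improper integral in $L^2$, where $1/c=\int_0^\infty e^{-2x}(1-e^{-x})^2\,dx/x$. By Minkowski's inequality and Fatou's lemma, it suffices to show that

$$\|P_uf(X_t)-P_uf(X_0)\|_q\lesssim\min\big(1,\sqrt{t/u}\big)\|f\|_q .$$

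The bound by $2\|f\|_q$ is clear. For the other bound, we may assume by density that $f$ is bounded and depends on finitely many coordinates.

We use the rotation argument of [17]. Let $X'$ be an independent copy of $X_0$. Define a diagonal operator $\vartheta$ with entries in $[0,\pi/2)$ by $\cos\vartheta=R_t$, and put

$$Z_r=\cos(r\vartheta)X_0+\sin(r\vartheta)X'.$$

Then $(Z_0,Z_1)$ has the law of $(X_0,X_t)$, and $Z_r\sim\mu$. The derivative $\dot Z_r$ is Gaussian and independent of $Z_r$. Its covariance is $\vartheta^2C_\mu\le tC$, because $\cos z\le e^{-z^2/2}$ on $[0,\pi/2]$.

Integrating over $r\in[0,1]$ bounds the left side by a constant times $\sqrt t\,\|C^{1/2}\nabla P_uf\|_q$. Since $q\ge2$, the inequality in (5) completes the proof of (10).

**Step 4: the integral test.** For $n\in\mathbb Z$, put $t_n=2^{-n}$, $Q_n=Q(t_n)$ and $\Delta_n=Q_n-Q_{n-1}\ge0$. Let $\eta=2^{-\min(\kappa,\,1/2-\kappa)}<1$, and define

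$$\widetilde Q_n=\sum_{k\in\mathbb Z}\eta^{|n-k|}Q_k,\qquad\widetilde\Delta_n=\sum_{k\in\mathbb Z}\eta^{|n-k|}\Delta_k .$$

From now on $n$ is large. Write $w_n=w(t_n)$ and $e_n=\|g(X_{t_n})-g(X_0)\|_q$. Lemma 2 and (5) give

$$Q_n\lesssim h(t_n)\,e_n^2.\tag{11}$$

We bound $e_n$ in two ways. First, Lemma 3 and Karamata's theorem give $e_n\lesssim(t_n\sqrt{h(t_n)})^\alpha$. So (11) yields $Q_n\lesssim w_n^{-\alpha}$. Since $Q_k$ is nondecreasing and $w_{k+1}/w_k\to1$, the sum $\widetilde Q_n$ is finite and obeys the same bound. That is,

$$w_n\lesssim\widetilde Q_n^{-1/\alpha}.\tag{12}$$

In particular, $\widetilde\Delta_n=\widetilde Q_n-\widetilde Q_{n-1}$.

Second, for $u\in[t_k,t_{k-1}]$, (7) and (9) give $\|f_u\|_q\lesssim t_k^\kappa(\Delta_k+\Delta_{k-1})^{\kappa/2}$. By (10) and Jensen's inequality,

$$e_n\lesssim t_n^\kappa\sum_k\eta^{|n-k|}\Delta_k^{\kappa/2}\lesssim t_n^\kappa\,\widetilde\Delta_n^{\kappa/2}.$$

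Insert this into (11) and raise to the power $1/\kappa=1+1/\alpha$. We get

$$w_n\lesssim\widetilde\Delta_n\,Q_n^{-1-1/\alpha}.\tag{13}$$

Writing $Q_k=Q_n+\sum_{n<i\le k}\Delta_i$ for $k>n$ shows that $\widetilde Q_n\le c_1(Q_n+\widetilde\Delta_n)$ for a constant $c_1$. If $Q_n\ge\widetilde Q_n/(2c_1)$, use (13). Otherwise $\widetilde\Delta_n\ge\widetilde Q_n/(2c_1)$, and we use (12). In both cases,

$$w_n\lesssim\frac{\widetilde Q_n-\widetilde Q_{n-1}}{\widetilde Q_n^{1+1/\alpha}}\le\int_{\widetilde Q_{n-1}}^{\widetilde Q_n}z^{-1-1/\alpha}\,dz .$$

The sequence $\widetilde Q_n$ is positive and nondecreasing. Hence $\sum_nw_n<\infty$, which is (c). ∎

### B.5 Proof of Theorem 2

(i) Apply Lemma 1 with $K=I$ and the posterior as initial law. It shows that $e^{-t}J(t,y)$ is nonincreasing in $t$.

Suppose the claim fails. Then for some $M$, we have $\sup_{t\le1}J(t,y)\le M$ on a set of values $y$ with positive probability. Since $Y$ is nonconstant, this set contains a Borel set $B$ with $0<\mathbb P(Y\in B)<1$. By Lemma 1, $J_B$ is bounded near zero for the stationary damping too.

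Let $g=1_B\circ G$. By (5), $DP_tg$ is bounded in $L^2$ as $t\to0$. So $g$ has weak partial derivatives in $L^2(\mu)$. Differentiating $g=g^2$ gives $(1-2g)\partial_jg=0$, and hence $\partial_jg=0$ for all $j$. The Hermite expansion then shows that $g$ is constant, a contradiction.

(ii) Choose $t_k\downarrow0$ so that $h\ge4^k$ on $(0,2t_k]$. Choose distinct $j_k$ with $\lambda_{j_k}\le2^{-k}t_k$. In (2), take $\varepsilon_k=2^{-k}$ and $r_k=\sqrt{\lambda_{j_k}t_k}$.

The series converges uniformly, and $Y$ has a density as before. We have $(\lambda_{j_k}\varepsilon_k/r_k)^2\le2^{-k}$ and $\sum_{k>n}\lambda_{j_k}\le t_{n+1}$. Lemma 4 gives $J(t)\lesssim4^n\le h(2t)$ on $[t_{n+1},t_n]$. Lemma 1 then gives $J\lesssim h$ for $K=I$.

(iii) Take $g=\min\{1,\operatorname{dist}(G(\cdot),G(0))\}$. Then $\|g(X_t)-g(X_0)\|_2^2\lesssim t$, so (6) gives $J\gtrsim1/t$. The reverse bound always holds. ∎

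### B.6 Proof of Theorem 3

*Necessity.* Let $d=\dim H$, and let $g=\chi\circ G$ be bounded, nonconstant and $\alpha$-Hölder. Then $\operatorname{Var}(g(X_0)\mid X_t)\lesssim t^\alpha$ uniformly. By (5),

$$\|DP_tg(X_t)\|^2\le\operatorname{Var}(g(X_0)\mid X_t)\;\mathbb E[\|\Gamma_t\|^2\mid X_t].\tag{14}$$

Put $V(t)=\mathbb E\operatorname{Var}(g(X_0)\mid X_t)=\|g\|_2^2-\|P_tg\|_2^2$. Then

$$V(t)=\int_0^t\|C^{1/2}\nabla P_ug\|_2^2\,du\le\frac1{\lambda_d}\int_0^t\|DP_ug\|_2^2\,du\lesssim\int_0^tu^\alpha h(u)\,du\asymp t^{1+\alpha}h(t).$$

Finite dimension enters only through the factor $1/\lambda_d$. Using (14) again,

$$1\lesssim\|DP_tg\|_1^2\le V(t)J(t)\lesssim t^{1+\alpha}h(t)^2 .$$

*Sufficiency.* For $\alpha>0$, let $E\subset[0,1]$ be the self-similar Cantor set with two pieces of ratio $2^{-1/\alpha}$. Let $F$ be its Cantor function, which is $\alpha$-Hölder. For $\alpha=0$, let $E=\{0\}$ and $F=1_{(0,\infty)}$. In both cases $F$ is locally constant off $E$, and the $r$-neighbourhood of $E$ has length $\lesssim r^{1-\alpha}$ for $r\le1$.

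Take $G(x)=F(x^{(1)})$. Given $X_t$, write $X_0^{(1)}=m_1+s_1\zeta$ with $\zeta$ standard normal. The event $A=\{Y\ne F(m_1)\}$ has conditional probability

$$a\le2\exp\big(-\operatorname{dist}(m_1,E)^2/(2s_1^2)\big).$$

If $a\le1/2$, then conditionally on $X_t$,

$$\mathbb E\big[\mathbb E[\zeta\mid Y]^2\big]\le\mathbb E[\zeta^21_A]+\frac{\mathbb E[\zeta1_A]^2}{1-a}\le4\sqrt a .$$

For $a>1/2$ the bound $4\sqrt a$ is trivial.

The density of $m_1$ is bounded uniformly for small $t$, so $\mathbb E\sqrt a\lesssim s_1^{1-\alpha}$. By (4), $J(t)\lesssim1+s_1^{-1-\alpha}\asymp t^{-(1+\alpha)/2}$. ∎

## C Proofs of Section 5

Throughout this appendix $K=I$.

### C.1 Proof of Proposition 1

Let $\rho=d\mu_0/d\mu$. Both $\rho$ and $1/\rho$ are bounded and Lipschitz. With $\mathcal G=\sigma(X_t,Y)$, Bayes' formula gives

$$\mathbb E_{\mu_0}[\xi\mid\mathcal G]=\frac{\rho(X_t)\,\mathbb E_\mu[\xi\mid\mathcal G]+\mathbb E_\mu\big[\xi\,(\rho(X_0)-\rho(X_t))\mid\mathcal G\big]}{\mathbb E_\mu[\rho(X_0)\mid\mathcal G]} .$$

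The second term in the numerator has $L^2$ norm $\lesssim\|\xi\|_4\|X_t-X_0\|_4\lesssim\sqrt t$. Since $S_t^Y=-(1-e^{-t})^{-1/2}\mathbb E[\xi\mid\mathcal G]$, the energy $J_B$ under $\mu_0$ is at most a constant times $1+J_B$ under $\mu$. The same argument applies with the priors exchanged.

The two priors also have the same null sets. All the statements about rates therefore transfer. So does Theorem 2(i), whose proof uses only the boundedness of $J_B$. ∎

### C.2 Proof of Theorem 4

The two alternatives exclude each other. If $\liminf_{t\to0}\sqrt{J(t)}\,L(t)^\alpha>0$, integration gives $L(t)^{1+\alpha}\gtrsim t$, which is (ii).

Otherwise, $\sqrt{J(t_n)}\,L(t_n)^\alpha\to0$ along some sequence $t_n\downarrow0$. By Lemmas 2 and 3, for every bounded Lipschitz function $\chi$ on the data space,

$$\big\|\mathbb E[\chi(Y)\Gamma_{t_n}\mid X_{t_n}]\big\|_1\to0.\tag{15}$$

Fix $t>0$ and a bounded Borel function $\psi$ on $H$. For $t_n<t$, the Markov property shows that $\mathbb E[\psi(X_t)\mid X_{t_n},Y]$ is a uniformly bounded function of $X_{t_n}$ alone. So (15) implies

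$$\mathbb E[\chi(Y)\psi(X_t)\Gamma_{t_n}]\to0 .$$

By Lemma 1 with constant data, $e^{-u/2}S_u$ is a martingale as $u$ decreases. It is bounded in $L^2$, so it converges in $L^2$ to a limit $S_0$ with $\|S_0\|_2^2=J_0$. Using Lemma 1 once more,

$$\mathbb E\big[\chi(Y)\psi(X_t)\,e^{-t/2}S_t^Y\big]=\mathbb E\big[\chi(Y)\psi(X_t)\,e^{-t_n/2}(S_{t_n}+\Gamma_{t_n})\big]\longrightarrow\mathbb E\big[\chi(Y)\psi(X_t)\,S_0\big].$$

Hence $e^{-t/2}S_t^Y=\mathbb E[S_0\mid X_t,Y]$, and Jensen's inequality gives (i).

Finally, let $\alpha=1$. The general bound $J\lesssim1/t$ gives $L(t)\lesssim\sqrt t$. If $\liminf_{t\to0}tJ(t)=0$, the argument above therefore leads to (i). So $J(t)\asymp1/t$ in case (ii). ∎
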